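# RECONSTRUCTION FROM IRREGULAR SAMPLES UNDER AN AVERAGE GAP CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gröchenig's iteration recovers a function $f\in L^2(\mathbb R)$ with spectrum in $[-\omega,\omega]$ at an explicit rate if every gap of the sampling set is at most $\delta<\pi/\omega$. We assume only that, for some fixed $k$, the *average* of any $k$ consecutive gaps is at most $\delta<\pi/\omega$. Every sequence of lower Beurling density greater than $\omega/\pi$ has this property. No separation is needed, and repeated points stand for samples of derivatives. For each integer $r\ge1$, an iteration based on spline interpolation has relative error at most $C_k(\delta\omega/\pi)^{2rn}$ after $n$ steps, where $C_k=\pi\Gamma(k)/\Gamma(k/2)^2$. In particular, it recovers $f$ from samples of $f,\dots,f^{(k-1)}$ whose maximal gap is below the sharp bound $k\pi/\omega$. When the data are measured by divided differences, the worst-case stability constant has order $(1-\delta\omega/\pi)^{-1}$ for each fixed $k$. The main tool is a sharp Wirtinger inequality for average gaps.

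---

Which sets allow the stable recovery of a function with spectrum in $[-\omega,\omega]$ is essentially a matter of density. For separated sets, lower Beurling density greater than $\omega/\pi$ is sufficient, and density at least $\omega/\pi$ is necessary [5, 9, 16]. A similar statement holds for samples of derivatives [14]. These theorems supply no numerical constants, and therefore no rate for an algorithm.

Explicit rates are known for structured sets, such as periodic ones [20], and under a condition on the *largest* gap. Gröchenig [13, Theorem 1] proved that if $x_{i+1}-x_i\le\delta$ and $\rho=\delta\omega/\pi<1$, then an iteration with step functions converges like $\rho^n$. With piecewise linear functions it converges like $\rho^{2n}$. The method was later accelerated by conjugate gradients [10]. Recently Gagnaire [11] improved the associated frame bounds and extended them to measures. A single gap longer than $\pi/\omega$ makes these estimates inapplicable, however dense the set is elsewhere.

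There is a similar shortfall for derivatives. If $f,\dots,f^{(k-1)}$ are sampled, gaps up to $k\pi/\omega$ should be admissible. The explicit results of [1, 4, 13, 18] require smaller gaps. Antony Selvan [3] obtained an iteration for $f^{(k-1)}$ when the maximal gap is below $\nu_k/\omega$, where $\nu_k$ is Cimmino's constant. This is sharp for $k=2$, but $\nu_3\approx8.99<3\pi$.

In this paper we treat both problems under the hypothesis

$$x_{i+k}-x_i\le k\delta\quad\text{for all } i,\qquad \rho=\frac{\delta\omega}{\pi}<1. \tag{1}$$

For separated sets this condition appears in [2], where convergence of the piecewise linear iteration is asserted under it. The contraction factor derived there involves $k\delta-(k-1)\alpha$, with $\alpha$ the separation, and this number is at least the largest gap. In passing from (3.17) to (3.18) of the arXiv version it is replaced by $\delta$, although it is at least $\delta$. That argument therefore does not go beyond the maximal gap condition.

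In §2 we show that (1) yields the rate $\rho^{2r}$ per step, with a base that does not depend on $k$ (Theorem 1). For $k=1$ and $r=1$ the algorithm is Gröchenig's piecewise linear one. We also obtain an explicit lower frame bound for separated sets satisfying (1). Section 3 proves the underlying inequality. Section 4 treats derivatives and determines the order of the stability constant without separation.

As in [13], we play a Wirtinger inequality against Bernstein's inequality. As in [3], we measure the error after applying a differential operator of order $k-1$. The new point is that, for the right operator, Wirtinger's inequality holds with the average gap in place of the largest one and with no loss in the constant.

## 1. Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $H^m$ for the Sobolev spaces, $\hat f(\xi)=\int f(x)e^{-ix\xi}\,dx$, and $D=-i\,d/dx$. Let $\Omega\subseteq[-\omega,\omega]$ be compact, let $B^2(\Omega)=\{f\in L^2:\operatorname{supp}\hat f\subseteq\Omega\}$, and let $P$ be the orthogonal projection onto $B^2(\Omega)$. Bernstein's inequality states that $\|f'\|\le\omega\|f\|$ on this space.

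A *sampling sequence* is a nondecreasing sequence $X=(x_i)_{i\in\mathbb Z}$ with $x_i\to\pm\infty$ as $i\to\pm\infty$. If a point $y$ occurs $\mu$ times, the *data* of $f$ at $y$ are $f(y),\dots,f^{(\mu-1)}(y)$. We call $X$ *$(k,\delta)$-dense* if

$$0<x_{i+k}-x_i\le h:=k\delta\qquad\text{for all } i .$$

The upper bound is equivalent to the requirement that every interval $(t,t+h]$ contain at least $k$ terms. The lower bound says that no point occurs more than $k$ times, and it can always be arranged by dropping surplus repetitions. Let $Z(X)$ be the closed subspace of $H^k$ consisting of the functions with zero data.

Put $p_0=1$ and

$$p_j(\xi)=\prod_{l=0}^{j-1}(\xi-j+1+2l),\qquad\text{so that}\quad p_{j+1}(\xi)=(\xi^2-j^2)\,p_{j-1}(\xi).$$

We shall use the operator and the constant

$$Q=q(D),\qquad q(\xi)=\frac{p_{k-1}(h\xi/\pi)}{2^{k-1}(k-1)!},\qquad C_k=\frac{\pi\,\Gamma(k)}{\Gamma(k/2)^2}.$$

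Thus $Q=\mathrm{Id}$ for $k=1$, and $C_1=1$, $C_2=\pi$, $C_3=8$, $C_4=6\pi$.

**Lemma 1** (Wirtinger's inequality for average gaps). *If $X$ is $(k,\delta)$-dense and $e\in Z(X)$, then*

$$\|Qe\|\le\frac\delta\pi\,\|Qe'\|. \tag{2}$$

*The constant is best possible for every $X$ with $x_{i+k}=x_i+k\delta$ for all $i$.*

The proof is given in §3. Since $q$ has real zeros when $k\ge2$, the operator $Q$ is not bounded below on $L^2$. The next lemma shows that it is bounded below on $Z(X)$.

**Lemma 2** (Comparison of norms). (a) *$|q(\xi)|\le1$ for $|\xi|\le\pi/\delta$.*

(b) *If $X$ is $(k,\delta)$-dense and $e\in Z(X)$, then $\|e\|\le C_k\|Qe\|$.*

*Proof.* By dilation we may take $h=\pi$, so that $\pi/\delta=k$.

(a) Let $|\xi|\le k$, and suppose that $m$ zeros of $p_{k-1}$ lie to the right of $\xi$. Their distances from $\xi$ are at most $2,4,\dots,2m$, and similarly for the remaining zeros. Hence $|p_{k-1}(\xi)|\le2^{k-1}m!\,(k-1-m)!\le2^{k-1}(k-1)!$.

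(b) The case $k=1$ is trivial, so let $j=k-1\ge1$. After the multiplicities are capped at $j$, the sequence is $(j,\pi/j)$-dense. Lemma 1 then gives $\int(j^2-\xi^2)p_{j-1}^2|\hat e|^2\le0$. Consequently

$$\int u\,|\hat e|^2\le\int p_j^2\,|\hat e|^2,\qquad\text{where } u=p_j^2+(j^2-\xi^2)p_{j-1}^2 . \tag{3}$$

To bound the even polynomial $u$ from below, set

$$G_j(\xi)=\frac{2^j}{\pi}\,\Gamma\Big(\frac{j+1+\xi}2\Big)\Gamma\Big(\frac{j+1-\xi}2\Big).$$

Then

$$G_0(0)=1,\qquad G_1(0)=2/\pi,\qquad G_{j+1}(\xi)=(j^2-\xi^2)\,G_{j-1}(\xi). \tag{4}$$

Suppose first that $|\xi|<j$, and let $\theta=\pi(\xi-j+1)/2$. The reflection formula for $\Gamma$ gives $p_j=G_j\sin\theta$ and $p_{j-1}=G_{j-1}\cos\theta$. Using the logarithmic convexity of $\Gamma$ twice, we obtain

$$u=G_j^2\sin^2\theta+G_{j+1}G_{j-1}\cos^2\theta\ \ge\ G_j(\xi)^2\ \ge\ G_j(0)^2 .$$

Suppose next that $\xi\ge j$, and put $y_l=\xi-j+1+2l\ge2l+1$. Then

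$$u=p_j(\xi)^2-p_j(\xi-1)\,p_j(\xi+1)=\prod_{l=0}^{j-1}y_l^2-\prod_{l=0}^{j-1}(y_l^2-1)\ \ge\ \prod_{l=1}^{j-1}y_l^2\ \ge\ \big((2j-1)!!\big)^2 .$$

By (4) and induction, $(2j-1)!!\ge G_j(0)$.

Thus $u\ge G_j(0)^2$ everywhere, and (3) gives $G_{k-1}(0)\|e\|\le\|p_{k-1}(D)e\|$. This is the assertion, because $C_k=2^{k-1}(k-1)!/G_{k-1}(0)$. □

The construction and the duality argument in the next lemma are standard in the theory of $L$-splines [19]. The constant comes from Lemma 1.

**Lemma 3** (Spline interpolation). *Let $X$ be $(k,\delta)$-dense, let $r\ge1$ be an integer, and put $m=k-1+r$. For $f\in H^m$ there is a unique function $S_rf$ that minimizes $\|Qs^{(r)}\|$ among all $s\in H^m$ with the same data as $f$. The map $S_r$ is linear, and*

$$\|Q(f-S_rf)\|\le\Big(\frac{\delta\omega}\pi\Big)^{2r}\|Qf\|\qquad\text{for } f\in B^2(\Omega). \tag{5}$$

*Proof.* Let $e\in Z_r:=Z(X)\cap H^m$ and $g=Qe$. Hölder's inequality on the Fourier side gives $\|g'\|\le\|g\|^{1-1/r}\|g^{(r)}\|^{1/r}$. With (2) this yields

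$$\|Qe\|\le(\delta/\pi)^r\,\|Qe^{(r)}\|. \tag{6}$$

The function $1+\xi^{2r}q(\xi)^2$ is comparable to $(1+\xi^2)^m$. By (6) and Lemma 2(b), the form $[e,v]=\langle Qe^{(r)},Qv^{(r)}\rangle$ is therefore an inner product on $Z_r$ whose norm is equivalent to that of $H^m$. By the Riesz representation theorem there is a unique $e\in Z_r$ with $[f-e,v]=0$ for all $v\in Z_r$. It depends linearly on $f$, and $S_rf=f-e$ is the unique minimizer.

For $f\in B^2(\Omega)$, we combine (6), integration by parts and Bernstein's inequality:

$$(\pi/\delta)^{2r}\|Qe\|^2\le[e,e]=[f,e]=(-1)^r\langle Qf^{(2r)},Qe\rangle\le\omega^{2r}\|Qf\|\,\|Qe\|.$$

This proves (5). □

## 2. The reconstruction algorithm

**Theorem 1.** *Let $X$ be $(k,\delta)$-dense with $\delta<\pi/\omega$, and let $r\ge1$ be an integer.*

(a) *Reconstruction: Every $f\in B^2(\Omega)$ is recovered from its data on $X$ by*

$$\phi_0=PS_rf,\qquad \phi_{n+1}=\phi_n-PS_r\phi_n,\qquad f=\sum_{n=0}^\infty\phi_n, \tag{7}$$

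*with convergence in $L^2$.*

(b) *Rate of convergence: The partial sums $f_n=\phi_0+\dots+\phi_n$ satisfy*

$$\|f-f_n\|\le\frac{\pi\,\Gamma(k)}{\Gamma(k/2)^2}\,\Big(\frac{\delta\omega}{\pi}\Big)^{2r(n+1)}\|f\|. \tag{8}$$

*Proof.* By its definition, $S_rf$ depends only on the data of $f$. Let $E=\mathrm{Id}-PS_r$ on $B^2(\Omega)$ and $\rho=\delta\omega/\pi$. Then $\phi_n=E^nf-E^{n+1}f$, and hence $f-f_n=E^{n+1}f$.

For $g\in B^2(\Omega)$ we have $Eg=Pe$ with $e=g-S_rg\in Z(X)$. Since $P$ commutes with $Q$, (5) gives

$$\|QEg\|\le\|Qe\|\le\rho^{2r}\|Qg\|.$$

By Lemma 2(b) and (5), also

$$\|Eg\|\le\|e\|\le C_k\|Qe\|\le C_k\rho^{2r}\|Qg\|.$$

Applying the second estimate once and the first one $n$ times, we get $\|E^{n+1}f\|\le C_k\rho^{2r(n+1)}\|Qf\|$. Finally, $\|Qf\|\le\|f\|$ by Lemma 2(a). □

The same lemmas bound $f$ in terms of any smooth function that fits its data.

**Corollary 1.** *Let $X$ be $(k,\delta)$-dense and $\rho=\delta\omega/\pi<1$. If $f\in B^2(\Omega)$ and $s\in H^k$ have the same data, then*

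$$\|f\|\le\|s\|+C_k\|Qs\|+\frac{C_k}{\sqrt{1-\rho^2}}\Big(\|Qs\|+\frac\delta\pi\|Qs'\|\Big). \tag{9}$$

*Proof.* Put $F=Qf$, $g=Qs$, $w(\xi)=1-(\delta\xi/\pi)^2$, and $\lambda=\langle w(D)F,F\rangle^{1/2}$. On $\Omega$ we have $1-\rho^2\le w\le1$. Hence $\lambda\ge\sqrt{1-\rho^2}\,\|F\|$ and $\|w(D)F\|\le\lambda$. Lemma 1 for $f-s$ gives

$$0\ge\|F-g\|^2-(\delta/\pi)^2\|F'-g'\|^2\ge\lambda^2-2\lambda\|g\|+\|g\|^2-(\delta/\pi)^2\|g'\|^2 .$$

Thus $\lambda\le\|g\|+(\delta/\pi)\|g'\|$, which bounds $\|F\|$. By Lemma 2(b), $\|f\|\le\|s\|+C_k\|g\|+C_k\|F\|$, and (9) follows. □

**Corollary 2.** *If in addition $x_{i+1}-x_i\ge\alpha>0$ for all $i$, then*

$$\alpha\sum_i|f(x_i)|^2\ \ge\ \frac{1-\rho^2}{36}\Big(\frac{\alpha}{k^2\delta}\Big)^{2k}\|f\|^2\qquad\text{for } f\in B^2(\Omega). \tag{10}$$

*Proof.* We may assume that the sum is finite. Let $\psi(x)=\cos^k(\pi x/\alpha)$ for $|x|\le\alpha/2$ and $\psi=0$ elsewhere. The function $s=\sum f(x_i)\psi(\cdot-x_i)$ lies in $H^k$, has the data of $f$, and satisfies $\|s\|^2\le\alpha\sum|f(x_i)|^2$.

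On its support, $\psi$ is a combination of mutually orthogonal exponentials with frequencies $|\xi|\le k\pi/\alpha$. Put $Y=k^2\delta/\alpha$; then $Y\ge k$ because $\alpha\le\delta$. At these frequencies $|h\xi/\pi|\le Y$ and $|\delta\xi/\pi|\le Y$. Pairing opposite zeros of $p_{k-1}$ and using (4), we find

$$C_k|q(\xi)|\le Y^{k-1}/G_{k-1}(0)\le\tfrac\pi2\,Y^{k-1}.$$

Hence $C_k\|Qs\|$ and $C_k(\delta/\pi)\|Qs'\|$ are both at most $\frac\pi2Y^k\|s\|$. Since $1+3\pi/2<6$, (9) implies (10). □

**Discussion.** 1. The lower Beurling density of $X$ is

$$D^-(X)=\liminf_{h\to\infty}\ \frac1h\,\min_t\#\{i:t<x_i\le t+h\}.$$

If $D^-(X)>\omega/\pi$, choose $h$ so that the minimum, call it $k$, exceeds $h\omega/\pi$. Then (1) holds with $\delta=h/k$. Conversely, (1) implies $D^-(X)\ge1/\delta>\omega/\pi$. Theorem 1 thus covers exactly the sequences of density above the Nyquist density. For $\Omega=[-\omega,\omega]$ and $\delta>\pi/\omega$, even uniqueness fails on $X=\delta\mathbb Z$.

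2. As an example, take $k=4$ and $\rho=1/2$. Individual gaps may then be as long as $2\pi/\omega$. With $r=2$, four applications of $PS_r$ give a relative error of at most $6\pi\cdot16^{-4}<3\cdot10^{-4}$.

3. Between sampling points, $s=S_rf$ solves $D^{2r}Q^2s=0$. It is a polynomial spline of degree $2r-1$ for $k=1$, and of degree $2r+1$ for $k=2$. For larger $k$ it also contains trigonometric terms. In general its computation requires the solution of a block tridiagonal system for the unknown derivatives at the nodes, so one step costs more than in [13]. In the situation of §4.1 the computation is local. For separated sets, (10) also provides an explicit lower bound for use in the frame algorithm of [9].

4. For $n=0$, (8) shows that $PS_rf\to f$ geometrically as $r\to\infty$. Recovery by polynomial splines of increasing degree was studied for complete interpolating sequences in [17].

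5. The factor $C_k$ has order $2^k\sqrt k$, but it is paid only once. We do not claim that $C_k$, or the factor $\rho^{2r}$, is the smallest possible in (8).

## 3. Wirtinger's inequality for average gaps

Let $T_d$ be the space of real homogeneous polynomials of degree $d$ in $(\cos x,\sin x)$. Equivalently, $T_d$ consists of the real solutions of $p_{d+1}(D)s=0$. For $d\ge1$ consider knots

$$a=t_0=\dots=t_d<t_{d+1}\le\dots\le t_{n-1}<t_n=\dots=t_{n+d}=b,$$

where the interior knots have multiplicity at most $d$. Let $\Sigma_d$ be the space of functions on $[a,b]$ that belong to $T_d$ between knots and are of class $C^{d-\mu}$ at an interior knot of multiplicity $\mu$. Put $J_i=(t_{i-1},t_{i+d})$ for $1\le i\le n$.

We need the total positivity of these trigonometric splines. Polar forms and knot insertion for them are known [12, 15], and the deduction of total positivity from knot insertion is due to de Boor and DeVore [8]. We give the proof because the precise spacing condition matters here: the intervals $J_i$ may be longer than $\pi$.

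**Lemma 4.** *Suppose that $t_{j+d}-t_j<\pi$ for all $j$. Then $\Sigma_d$ has a basis $B_1,\dots,B_n$ such that*

$$\det\big(B_{i_j}(y_l)\big)_{j,l=1}^m\ge0\qquad\text{whenever } i_1<\dots<i_m\text{ and } a<y_1<\dots<y_m<b, \tag{11}$$

*with strict inequality if $y_l\in J_{i_l}$ for all $l$. The first and last coefficients of $s\in\Sigma_d$ in this basis are $s(a)$ and $s(b)$.*

For $d=0$ we let $\Sigma_0$ be the space of step functions on simple knots. The indicator functions of the $J_i$ then satisfy (11) and its strict form trivially.

*Proof.* 1. *Coefficients.* At a knot $t$ of multiplicity $\mu$, adjacent pieces of a spline differ by an arbitrary element of $\sin^{d-\mu+1}(x-t)\,T_{\mu-1}$. Hence $\dim\Sigma_d=n$.

Put $v(x)=(\cos x,\sin x)$. Each $R\in T_d$ has a unique symmetric $d$-linear form $\tilde R$ on $\mathbb R^2$ with $R(x)=\tilde R(v(x),\dots,v(x))$. For $s\in\Sigma_d$ define

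$$c_i(s)=\tilde R\big(v(t_i),\dots,v(t_{i+d-1})\big),$$

where $R$ is the piece of $s$ on any knot interval in $J_i$.

The choice of the piece does not matter. Indeed, a knot $t\in J_i$ has all its $\mu$ copies among $t_i,\dots,t_{i+d-1}$. The difference of the adjacent pieces has $d-\mu+1$ linear factors vanishing at $v(t)$. Its symmetric form therefore vanishes when $\mu$ of the $d$ arguments equal $v(t)$.

If $t_i=\dots=t_{i+d-1}=y$, then $c_i(s)=s(y)$. In particular, $c_1(s)=s(a)$ and $c_n(s)=s(b)$.

2. *Knot insertion.* Insert a point $y\in(a,b)$ whose present multiplicity is less than $d$, say with $t_p\le y<t_{p+1}$. Primes refer to the new knots, which still satisfy the spacing condition. On $\Sigma_d$ we have $c_i'=c_i$ for $i\le p-d+1$, and $c_i'=c_{i-1}$ for $i\ge p+2$.

For the remaining $i$, the arguments of $c_i'$ are $y,t_i,\dots,t_{i+d-2}$, and $J_i'=J_{i-1}\cap J_i$. Moreover $t_{i-1}\le y<t_{i+d-1}$, and $v(y)=\alpha_iv(t_{i-1})+\beta_iv(t_{i+d-1})$ with

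$$\alpha_i=\frac{\sin(t_{i+d-1}-y)}{\sin(t_{i+d-1}-t_{i-1})},\qquad \beta_i=\frac{\sin(y-t_{i-1})}{\sin(t_{i+d-1}-t_{i-1})}.$$

By the spacing condition, in all three cases $c_i'=\alpha_ic_{i-1}+\beta_ic_i$ with $\alpha_i,\beta_i\ge0$.

Inserting $y$ until it has multiplicity $d$ expresses $s(y)$ linearly in terms of the $c_i(s)$. So the $c_i$ form a basis of the dual of $\Sigma_d$. Let $(B_i)$ be the basis dual to them. Then

$$B_i=\beta_iB_i'+\alpha_{i+1}B_{i+1}',\qquad \beta_i>0\ \text{ if } t_{i-1}<y,\qquad \alpha_{i+1}>0\ \text{ if } y<t_{i+d}. \tag{12}$$

3. *Determinants.* We use induction on the number of insertions needed to give every $y_l$ multiplicity $d$. If none is needed, then $B_i(y_l)$ equals $1$ for one index $i=j(l)$ and $0$ for all others, and $j(l)$ is strictly increasing. Also, $y_l\in J_i$ forces $i=j(l)$. Both claims follow.

Otherwise insert one of the $y_l$, call it $y$, and expand the determinant by (12). The result is a nonnegative combination of determinants with indices $i_l'\in\{i_l,i_l+1\}$. Those with a repeated index vanish, and the others are nonnegative by induction.

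Now suppose that $y_l\in J_{i_l}$ for all $l$. We have

$$J_i\cap(a,y)\subseteq J_i',\qquad J_i\cap(y,b)\subseteq J_{i+1}'.$$

If $y\in J_i$, then $y\in J_i'\cup J_{i+1}'$, for otherwise $t_i'=\dots=t_{i+d}'=y$. Choose $i_l'=i_l$ if $y_l<y$, and $i_l'=i_l+1$ if $y_l>y$. For $y_l=y$, choose either value for which $y\in J'_{i_l'}$. These indices increase strictly, and $y_l\in J'_{i_l'}$ for all $l$. The corresponding determinant is positive by induction, and its coefficient is positive by (12). □

*Proof of Lemma 1.* For $k=1$, (2) is the classical Wirtinger inequality, applied on each gap. Let $k\ge2$. For $\sigma\ge0$ put

$$q_\sigma(\xi)=\prod_{l=1}^{k-1}\big(\xi-(k-2l)\sigma\big),\qquad \mathcal E_\sigma(e)=\|q_\sigma(D)e'\|^2-k^2\sigma^2\|q_\sigma(D)e\|^2 .$$

Inequality (2) says that $\mathcal E_{\pi/h}(e)\ge0$. By continuity it suffices to prove $\mathcal E_\sigma(e)\ge0$ for $0<\sigma<\pi/h$. Fix such a $\sigma$, and fix $h'$ with $h<h'<\pi/\sigma$.

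1. *Reduction to finitely many simple nodes.* Multiplication by wide smooth cutoffs preserves $Z(X)$ and approximates $e$ in $H^k$. We may therefore assume that $e$ has compact support in an interval $(a,b)$.

Replace each node $y\in(a,b)$ of multiplicity $\mu$ by the points $y,y+\eta,\dots,y+(\mu-1)\eta$. The polynomial of degree less than $\mu$ that interpolates $e$ at these points tends to zero as $\eta\to0$, because its Newton coefficients tend to $e^{(j)}(y)/j!=0$. Multiply these polynomials by fixed, disjointly supported cutoffs in $(a,b)$ that equal $1$ near the respective nodes, and subtract them from $e$. The resulting functions vanish at the new nodes and tend to $e$ in $H^k$. For small $\eta$ the new nodes are distinct, and every open subinterval of $(a,b)$ longer than $h'$ contains at least $k$ of them.

Rename the new nodes $x_1<\dots<x_N$, and set $x_j=a$ for $j\le0$ and $x_j=b$ for $j>N$. Then $x_{j+k}-x_j\le h'$ for all $j$. It remains to prove that $\mathcal E_\sigma\ge0$ on

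$$V=\{e\in H_0^k(a,b): e(x_1)=\dots=e(x_N)=0\}.$$

2. *Deformation.* Give $V$ the norm $\|e^{(k)}\|$. The symbol $(\xi^2-k^2\tau^2)q_\tau(\xi)^2$ of $\mathcal E_\tau$ is even and monic of degree $2k$. Hence $\mathcal E_\tau$ is represented on $V$ by $\mathrm{Id}+K_\tau$, where $K_\tau$ is compact, self-adjoint and norm continuous in $\tau$, and $K_0=0$.

The bottom of the spectrum of $\mathrm{Id}+K_\tau$ is continuous in $\tau$ and equals $1$ at $\tau=0$. If it reaches $0$, then $0$ is an eigenvalue. So it suffices to show, for $0<\tau\le\sigma$, that the associated sesquilinear form is nondegenerate:

$$e\in V\ \text{ and }\ \mathcal E_\tau(e,\varphi)=0\ \text{ for all }\varphi\in V\quad\Longrightarrow\quad e=0. \tag{13}$$

After a dilation we may assume that $\tau=1$ and $x_{j+k}-x_j<\pi$ for all $j$.

3. *Two spline spaces.* Let $e$ satisfy the hypothesis of (13), and put $g=p_{k-1}(D)e\in H^1_0(a,b)$. Form $\Sigma_k$ and $\Sigma_{k-2}$ with the simple interior knots $x_1,\dots,x_N$. With $M=N+k-1$, denote their bases from Lemma 4 by $B_1,\dots,B_{M+2}$ and $B^*_1,\dots,B^*_M$, respectively.

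For test functions $\varphi$ we have $\mathcal E_1(e,\varphi)=\langle g,p_{k+1}(D)\varphi\rangle$. Thus the distribution $p_{k+1}(D)g$ on $(a,b)$ is a combination of point masses at the nodes. This means that the real and imaginary parts of $g$ lie in $\Sigma_k$. Since $g(a)=g(b)=0$,

$$g\in\operatorname{span}\{B_2,\dots,B_{M+1}\}. \tag{14}$$

Likewise, each $p_{k-1}(D)B_j^*$ is a combination of point masses at the nodes, where $e$ vanishes. Integration by parts gives

$$\int_a^b g\,B_j^*\,dx=0,\qquad j=1,\dots,M. \tag{15}$$

4. *The Gram matrix is nonsingular.* By the Cauchy–Binet formula in integral form,

$$\det\Big(\int_a^bB_{i+1}B^*_j\,dx\Big)_{i,j=1}^M=\int_{a<y_1<\dots<y_M<b}\det\big(B_{i+1}(y_l)\big)\,\det\big(B^*_j(y_l)\big)\,dy. \tag{16}$$

The integrand is nonnegative by (11). The interval belonging to $B_l^*$ is $(x_{l-k+1},x_l)$. It is contained in the interval $(x_{l-k},x_{l+1})$ belonging to $B_{l+1}$. The integrand is therefore positive on the open set of increasing tuples with $y_l\in(x_{l-k+1},x_l)$ for all $l$. This set is not empty, as it contains the tuple $y_l=(x_{l-k+1}+\dots+x_l)/k$.

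Hence (16) is positive, and (14) and (15) force $g=0$. Now $e$ solves $p_{k-1}(D)e=0$ with zero initial values at $a$, so $e=0$. This proves (13), and with it (2).

5. *Sharpness.* Let $k\ge1$ and $x_{i+k}=x_i+h$ for all $i$. The function $W(x)=\prod_{l=1}^k\sin\big(\pi(x-x_l)/h\big)$ has zero data. Its frequencies are among the numbers $(k-2l)\pi/h$, $0\le l\le k$, and $Q$ removes all but the two extreme ones. So $QW$ is a nonzero sinusoid of frequency $\pi/\delta$. If $0\ne\chi\in C_c^\infty$ and $e(x)=W(x)\chi(\varepsilon x)$, then $\|Qe\|/\|Qe'\|\to\delta/\pi$ as $\varepsilon\to0$. □

## 4. Variations

**4.1. Sampling with derivatives.** When every point has multiplicity $k$, the operator $S_1$ is local.

**Theorem 2.** *Let $(y_i)$ be a strictly increasing sampling sequence with $y_{i+1}-y_i\le h<k\pi/\omega$. On each interval $[y_i,y_{i+1}]$ let $Hf$ be the unique solution of $D^2Q^2s=0$ whose derivatives of orders $0,\dots,k-1$ agree with those of $f$ at both endpoints. Then the iteration (7), with $H$ in place of $S_r$, satisfies*

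$$\|f-f_n\|\le C_k\Big(\frac{h\omega}{k\pi}\Big)^{2(n+1)}\|f\|\qquad\text{for } f\in B^2(\Omega).$$

*For $\Omega=[-\omega,\omega]$, the bound $k\pi/\omega$ cannot be increased.*

*Proof.* A solution with zero endpoint data satisfies $DQs=0$, by integration by parts. This equation has order $k$, so $s=0$. Since the solution space of $D^2Q^2s=0$ has dimension $2k$, the function $Hf$ is well defined.

Repeating each $y_i$ exactly $k$ times gives a $(k,h/k)$-dense sequence. Applying the orthogonality relation in the proof of Lemma 3 to test functions supported in one gap, we see that $S_1f$ solves $D^2Q^2s=0$ there. Hence $S_1=H$, and Theorem 1 applies.

If $h>k\pi/\omega$, take $\varphi\in L^2\setminus\{0\}$ with spectrum sufficiently close to $0$. Then $\varphi(x)\sin^k(\pi x/h)$ lies in $B^2([-\omega,\omega])$ and has zero data on $h\mathbb Z$. □

*Remark.* For $k=2$, $H$ is cubic Hermite interpolation. For $k=3$, the pieces are combinations of $1$, $\cos(\pi x/h)$, $\sin(\pi x/h)$ and their products with $x$.

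**4.2. Stability without separation.** When points may cluster, it is natural to measure the data by divided differences, as is done for bunched samples in [1]. Put

$$d_i(f)=\max_{0\le j<k}h^j\,\big|f[x_i,\dots,x_{i+j}]\big|,\qquad \|f\|_X^2=h\sum_{n\in\mathbb Z}\ \max_{nh<x_i\le(n+1)h}d_i(f)^2 .$$

This quantity depends only on the data of $f$.

**Theorem 3.** *For each $k$ there is a constant $K$, depending only on $k$, such that the following holds whenever $\rho=\delta\omega/\pi<1$.*

(a) *For every $(k,\delta)$-dense $X$ and every $f\in B^2(\Omega)$,*

$$K^{-1}(1-\rho)\,\|f\|\le\|f\|_X\le K\|f\|.$$

(b) *There are a $(k,\delta)$-dense $X$ and a nonzero $f\in B^2([-\omega,\omega])$ with $\|f\|_X\le K(1-\rho)\|f\|$.*

*Proof.* By dilation let $h=1$, so that $\omega=k\pi\rho$. The sign $\lesssim$ hides constants that depend only on $k$.

1. *Upper bound.* The local Sobolev inequality and Bernstein's inequality give

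$$\sum_n\ \sup_{[n,n+2]}|f^{(j)}|^2\lesssim\|f^{(j)}\|^2+\|f^{(j+1)}\|^2\lesssim\|f\|^2,\qquad0\le j\le k. \tag{17}$$

A divided difference of order $j$ is bounded by the supremum of $|f^{(j)}|$ on the convex hull of its nodes. Hence $\|f\|_X\lesssim\|f\|$.

2. *Thinning.* Let $\eta=(1-\rho)/2$. Split $X$ into $k$ subsequences according to the residue of the index modulo $k$. Each is strictly increasing and has gaps at most $1$.

In each subsequence choose a point $y_0$. For $n\ge0$, let $y_{n+1}$ be its largest point in $(y_n,y_n+1+\eta]$, and proceed symmetrically to the left of $y_0$. For $n\ge0$, the successor of $y_{n+1}$ in the subsequence exceeds $y_n+1+\eta$. It follows that $\eta<y_{n+1}-y_n\le1+\eta$ and $y_{n+2}-y_n>1$. The same bounds hold on the left.

Merge the $k$ thinned sequences into a subsequence $X'=(z_i)$ of $X$. Any $k+1$ terms include two from one class, and every interval $(t,t+1+\eta]$ meets each class. Therefore

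$$\eta\le\ell_i:=z_{i+k}-z_i\le1+\eta .$$

Also, an interval of length $1$ contains at most $4k$ terms of $X'$. The sequence $X'$ is $(k,(1+\eta)\delta)$-dense, and $\rho'=(1+\eta)\rho$ satisfies $1-\rho'\ge\eta$.

Let $M_j$ be the largest modulus of a divided difference of $f$ of order less than $k$ on consecutive terms among $z_{j-k+1},\dots,z_{j+k}$. We use Popoviciu's refinement formula (see [7]): a divided difference on a subsequence of a nondecreasing sequence is a convex combination of divided differences of the same order on consecutive terms lying between its extreme nodes. It gives $M_j\le\max\{d_i(f):|x_i-z_j|\le2\}$, and so

$$\sum_jM_j^2\lesssim\|f\|_X^2. \tag{18}$$

3. *An interpolant.* The following construction is modelled on de Boor's [6]. Let $R_i$ be the polynomial of degree less than $k$ that interpolates $f$ at $z_i,\dots,z_{i+k-1}$. Then

$$\Delta_i:=R_{i+1}-R_i=a_i\prod_{l=1}^{k-1}(x-z_{i+l}),\qquad|a_i|\le2M_i .$$

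Choose a smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\theta_i(x)$ be its value at $(x-z_i)/\ell_i$. Define

$$s=R_j+\sum_{i\ge j}\theta_i\Delta_i-\sum_{i<j}(1-\theta_i)\Delta_i .$$

The sums are locally finite, and $s$ does not depend on $j$.

Let $y$ be a point of $X'$ of multiplicity $\mu$, and take for $j$ its first index. Then $R_j$ has the data of $f$ at $y$. For $i\ge j$, the factor $\theta_i$ vanishes to infinite order at $y$. For $i<j$ there are two cases. If $z_{i+k}\le y$, then $1-\theta_i$ vanishes to infinite order at $y$. If $z_i<y<z_{i+k}$, then $\Delta_i$ vanishes to order $\mu$ there. Hence $s$ has the data of $f$ on $X'$.

Newton's formula gives $|s|\lesssim M_j$ on $[z_j,z_{j+1}]$, so $\|s\|\lesssim\|f\|_X$ by (18). Next, $s^{(k)}=\sum_i(\theta_i\Delta_i)^{(k)}$. The $i$th term vanishes outside $(z_i,z_{i+k})$, and its modulus is $\lesssim|a_i|/\ell_i$ by Leibniz's rule. No point lies in more than $k$ of these intervals. Thus

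$$\|s^{(k)}\|^2\lesssim\sum_i|a_i|^2/\ell_i\lesssim\eta^{-1}\|f\|_X^2 .$$

Corollary 1 for $X'$ now gives $\|f\|\lesssim\eta^{-1/2}\|s\|_{H^k}\lesssim\eta^{-1}\|f\|_X$. This proves (a).

4. *Sharpness.* If $\rho^2<1/2$, (b) follows from the upper bound in (a). Otherwise put $L=\rho^{-2}$ and $t=(L-1)/2$, so that $t\le1/2$ and $t\le2(1-\rho)$. Let $X$ consist of the points $nL\pm t$, $n\in\mathbb Z$, each repeated $k$ times. The gaps between distinct points are $2t$ and $1$, so $X$ is $(k,\delta)$-dense.

Since $k\pi/L<\omega$, there is a nonzero $f\in B^2([-\omega,\omega])$ of the form $\varphi(x)\sin^k(\pi x/L)$ with $\varphi$ band-limited. It vanishes to order $k$ at each $nL$. On $I_n=[nL-t,nL+t]$ we therefore have

$$|f^{(j)}|\le t\,\sup_{I_n}|f^{(k)}|,\qquad0\le j<k.$$

Each divided difference in $\|f\|_X$ has either all its nodes in one $I_n$, or its nodes at two points at distance $1$. In the second case it is a linear combination, with coefficients bounded in terms of $k$, of derivatives of order less than $k$ at those two points. By (17),

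$$\|f\|_X^2\lesssim t^2\sum_n\sup_{I_n}|f^{(k)}|^2\lesssim(1-\rho)^2\|f\|^2 .\qquad\square$$

*Remark.* The sequences in (b) are also $(k,\pi/\omega)$-dense. So at $\delta=\pi/\omega$ there is no lower bound on $B^2([-\omega,\omega])$ that depends only on $k$.
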